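# The price of envy-freeness in the Capacitated Rank Pricing Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Capacitated Rank Pricing Problem (CRPP) has two versions. In the envy-free one, every customer receives the best product he can afford. In the version with envy, he may be refused a product that is sold out. We determine how large the ratio between the two optimal revenues can be. We assume that no two customers have the same reservation price for the same product, since otherwise the ratio can be infinite. With $n$ customers, the supremum of the ratio is exactly $\lambda+(n+1-2^\lambda)/\lceil n/2\rceil$, where $\lambda=\lfloor\log_2 n\rfloor$, even with one copy of each product. With $m$ products it is exactly $m$, and with preference lists of length at most $\ell\ge2$ it is exactly $\ell^\ell/(\ell-1)^{\ell-1}$. If, in addition, every customer is willing to pay at least as much for the products he ranks higher, the ratio is bounded independently of the size of the market. With at most $c$ copies of each product, its supremum is then $2$ for $c=1$ and $(1+o(1))\ln c/\ln\ln c$ as $c$ grows.

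*Keywords:* Rank Pricing Problem, Envy-free Pricing, Limited Supply, Price of Fairness, Worst-case Analysis

## 1 Introduction

A company with a limited stock can deal with excess demand in two ways. It can raise its prices until the demand fits the stock, or it can keep them lower and decide who is served. The second option lets it steer customers towards expensive products, but some of them will see others buy a product that they wanted and could afford.

We study this choice under a ranking-based consumer model. In the Rank Pricing Problem (RPP) of Rusmevichientong et al. [16], each customer has a budget and a ranked list of products, and buys the first one within his budget. Domínguez, Labbé and Marín [9] introduced the Capacitated Rank Pricing Problem (CRPP) by limiting the supply and letting the reservation prices depend on the product. They distinguished an envy-free version from a version with envy, and developed exact methods for the latter. They also gave an instance in which envy raises the optimal revenue from 90 to 100. This suggests a question that does not seem to have been asked: *how much revenue can a company lose by ruling out envy?* Borrowing a term from fair division (Caragiannis et al. [8]), we call the worst ratio between the two optimal revenues the *price of envy-freeness*.

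The closest earlier result concerns customers who maximize their utility. Guruswami et al. [15] use a common reserve price to find envy-free prices whose revenue is within a logarithmic factor of the weight of a maximum matching. That order is tight (see, e.g., Bérczi et al. [5]). Adapted to the CRPP with $n$ customers and no ties, their argument gives an upper bound of about $2\ln n$. Fiat and Wingarten [13] compare several notions of envy for single-minded customers. For ranking-based customers and unlimited supply, where the two versions coincide, logarithmic guarantees for a single price appear in Aggarwal et al. [1] and Berbeglia and Joret [4], and hardness of approximation in Briest and Krysta [6]. None of these works compares the two versions of the CRPP.

We answer the question for four parameters of an instance, as shown in Table 1. The first three answers are exact for every value of the parameter. The last one concerns *consistent* reservation prices, which do not increase down a customer's list. These include the single budgets of the RPP.

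| Class of instances | Price of envy-freeness | Result |
|---|---|---|
| At most $n$ customers | $\lambda+\dfrac{n+1-2^\lambda}{\lceil n/2\rceil}$, with $\lambda=\lfloor\log_2n\rfloor$ | Theorem 3.2 |
| At most $m$ products | $m$ | Theorem 4.3 |
| Lists of length at most $\ell$, $\ell\ge 2$ | $\ell^\ell/(\ell-1)^{\ell-1}$ | Theorem 4.3 |
| Consistent, at most $c$ copies per product | $(1+o(1))\ln c/\ln\ln c$, and $2$ if $c=1$ | Theorem 5.7 |

Table 1: Results for instances in which no two customers share a reservation price for a product

Thus the two features added to the RPP in [9] interact. With one copy of each product and a single budget per customer, envy can at most double the revenue. With reservation prices that depend on the product, it can multiply the revenue by about $\log_2 n$.

Section 2 fixes the notation and describes an ascending price procedure. Section 3 treats the number of customers, and Section 4 the number of products and the length of the lists. Consistent reservation prices are studied in Section 5, and Section 6 concludes.

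## 2 Notation and problem description

Let $K$ be the set of customers and $I$ the set of products, with $c_i\ge1$ copies of product $i$. Customer $k$ has a nonempty list $I^k\subseteq I$ with a strict ranking, and $i\prec_k j$ means that he prefers $i$ to $j$. He prefers every product in $I^k$ to buying nothing. His reservation price for $i\in I^k$ is $r_i^k>0$. We write $K_i=\{k: i\in I^k\}$ and $H_n=1+\frac12+\dots+\frac1n$.

A *priced assignment* $(p,\mu)$ consists of prices $p_i\in(0,\infty]$ and a map $\mu$. The map gives each customer $k$ either nothing or a product $i\in I^k$ with $p_i\le r_i^k$, and the number $s_i$ of customers who get $i$ is at most $c_i$. Its revenue is the sum of the prices paid. Customer $k$ *envies* $i\in I^k$ if $p_i\le r_i^k$ and $i\prec_k\mu(k)$.

A priced assignment is feasible for the CRPP with envy if every envied product is sold out. It is *envy-free* if no product is envied. We denote the two optimal revenues by $\mathrm{OPT}$ and $\mathrm{EF}$, so that $\mathrm{EF}\le\mathrm{OPT}$.

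If the whole market consists of one copy of a product and two customers with the same reservation price, then $\mathrm{EF}=0<\mathrm{OPT}$. We therefore need the following condition. It holds almost surely when customers draw their reservation prices independently of one another from continuous distributions.

**Definition 2.1.** An instance is *tie-free* if, for every product $i$, the numbers $r_i^k$, $k\in K_i$, are pairwise distinct. The *price of envy-freeness* of a class of instances is the supremum of $\mathrm{OPT}/\mathrm{EF}$ over its tie-free members.

From now on all instances are tie-free. Our upper bounds compare $\mathrm{EF}$ with an arbitrary priced assignment. Hence they also hold against the optimum of the Max-Buying Problem with limited supply [1, 12], in which the company ignores the rankings.

| | Product 1 | Product 2 | Product 3 |
|---|---|---|---|
| Customer 1 | 3 \| 200 | 2 \| 101 | 1 \| 102 |
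| Customer 2 | – | 2 \| 100 | 1 \| 101 |
| Customer 3 | – | – | 1 \| 100 |

Figure 1: An instance with one copy of each product (rank | reservation price)

**Example 2.2.** *In Figure 1, selling product $k$ to customer $k$ at prices $(200,100,100)$ exhausts the stock and gives $\mathrm{OPT}=400$. An envy-free solution can sell product 1 only if customer 1 cannot afford the other two products. Then nobody else can afford them, and the revenue is at most 200. The best alternative is to sell product 3 to customer 1 and product 2 to customer 2, so $\mathrm{EF}=202$.*

### 2.1 Removing envy by raising prices

The following procedure is the deferred acceptance algorithm of Gale and Shapley [14], in which each product ranks the customers by reservation price.

**Proposition 2.3.** *Given prices $p$ and integer quotas $0\le n_i\le c_i$, there is an envy-free solution $(p',\mu)$ such that $p'\ge p$, $s_i\le n_i$ for all $i$, and $s_i=n_i$ whenever $p'_i>p_i$.*

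*Proof.* Start from $p$ and let each customer demand the best product he can afford, if any. While some product $i$ is demanded by more than $n_i$ customers, raise its price to the $n_i$-th highest of their reservation prices, or to $\infty$ if $n_i=0$.

Since there are no ties, the price increases strictly and exactly $n_i$ customers still demand $i$. The demand for the other products does not decrease. Thus a product whose price has been raised keeps a demand of at least $n_i$. Each raise moves a price to a higher reservation price or to $\infty$, so the process stops. We then give each customer what he demands. $\square$

## 3 The price of envy-freeness for a given number of customers

Consider a priced assignment $(p^*,\mu^*)$ that sells at most $n$ copies. Let $w_1\ge\dots\ge w_n$ be the prices paid, completed with zeros, and let $W(t)=w_1+\dots+w_t$. We first show that an envy-free solution can earn as much as the cheaper half of any initial segment of this list.

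**Proposition 3.1.** *For $t=1,\dots,n$,*

$$W(t)-W(\lfloor t/2\rfloor)\le \mathrm{EF}. \tag{1}$$

*Proof.* Once $t$ reaches the number of copies sold, the left-hand side no longer increases. So we may assume $w_t>0$. Let $S$ be the set of $t$ customers who pay $w_1,\dots,w_t$, and let $n_i$ be the number of them assigned to $i$. Apply Proposition 2.3 to $p^*$ with these quotas, and let $s=\sum_i s_i$ be the number of customers served.

If $k\in S$ is not served, he can no longer afford $i=\mu^*(k)$. The price of $i$ has then been raised, so $s_i=n_i$. Hence at most $\sum_{i:\,s_i=n_i}n_i\le s$ members of $S$ are not served. At most $s$ members are served, so $s\ge\lceil t/2\rceil$.

Each copy of $i$ is sold for at least $p^*_i$, and $s_i\le n_i$. The revenue is therefore at least the sum of some $s$ of the terms $w_1,\dots,w_t$. This is at least the sum of the $\lceil t/2\rceil$ smallest ones. $\square$

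Inequalities (1) are enough to determine the worst case.

**Theorem 3.2.** *Let $n\ge1$ and $\lambda=\lfloor\log_2n\rfloor$. The price of envy-freeness of the instances with at most $n$ customers is*

$$\Lambda(n)=\lambda+\frac{n+1-2^\lambda}{\lceil n/2\rceil}.$$

*The upper bound holds for any number of customers if an optimal solution with envy sells at most $n$ copies. The lower bound holds with one copy of each product and with lists that are initial segments of one common ranking.*

*Proof.* Let $h=\lceil n/2\rceil$. Adding (1) for $t=1,3,7,\dots,2^\lambda-1$ gives $W(2^\lambda-1)\le\lambda\,\mathrm{EF}$. Since $\lfloor n/2\rfloor\le2^\lambda-1$, the remaining terms $w_{2^\lambda},\dots,w_n$ are the $n+1-2^\lambda$ smallest of the $h$ terms of $W(n)-W(\lfloor n/2\rfloor)$. By (1), they add up to at most $(n+1-2^\lambda)\mathrm{EF}/h$. Thus $W(n)\le\Lambda(n)\,\mathrm{EF}$.

For the lower bound, consider the binary tree on $\{1,\dots,n\}$ in which the children of $t$ are $2t$ and $2t+1$, when these do not exceed $n$. Its leaves are the $h$ nodes $t>n/2$. Now let $w_t$ be the number of leaves in the subtree rooted at $t$, with $w_t=0$ for $t>n$. These numbers have three properties.

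1. *They are nonincreasing.* The inequality $w_t\ge w_{t+1}$ is clear if $t+1$ is a leaf or exceeds $n$. Otherwise, downward induction gives $w_t=w_{2t}+w_{2t+1}\ge w_{2t+2}+w_{2t+3}=w_{t+1}$.
2. *For every $t$, $w_t+\dots+w_{2t-1}\le h$.* None of these nodes descends from another, so their subtrees are disjoint.
3. *Their sum is $h\Lambda(n)$.* Each leaf is counted once for every node on its path to the root. This path has $\lambda+1$ nodes for the $n+1-2^\lambda$ leaves $t\ge2^\lambda$, and $\lambda$ nodes for the other leaves.

Take $K=I=\{1,\dots,n\}$, $c_i=1$ and $\varepsilon>0$. Customer $k$ has the list $n\prec_k n-1\prec_k\dots\prec_k k$ and reservation prices $r_i^k=(1+\varepsilon/k)w_i$. This instance is tie-free. Selling each product $k$ to customer $k$ at price $w_k$ exhausts the stock, so $\mathrm{OPT}\ge h\Lambda(n)$.

In an envy-free solution with positive revenue, let $t$ be the smallest product sold and let $k\le t$ be its buyer. Customer $k$ prefers every other sold product to $t$, so he cannot afford it. Its buyer therefore has an index smaller than $k$. Consequently at most $t$ products are sold, all of index at least $t$. By properties 1 and 2, the revenue is at most

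$$(1+\varepsilon)(w_t+\dots+w_{2t-1})\le(1+\varepsilon)h.$$

Letting $\varepsilon\to0$ completes the proof. $\square$

For $n=1,\dots,8$, the values of $\Lambda(n)$ are $1,2,2,\frac52,\frac83,3,3,\frac{13}4$. When $n+1$ is a power of two, $\Lambda(n)=\log_2(n+1)$.

## 4 Few products and short preference lists

The instances of Theorem 3.2 have many products and long lists. To treat markets with few products or short lists, we let the company withdraw part of its product line.

**Proposition 4.1.** *Let $(p^*,\mu^*)$ be a priced assignment and $T\subseteq I$. Let $K(T)$ be the set of customers $k$ such that $\mu^*(k)\in T$ and $k$ prefers no product of $T$ to $\mu^*(k)$. Then $\mathrm{EF}\ge\sum_{k\in K(T)}p^*_{\mu^*(k)}$.*

*Proof.* Apply Proposition 2.3 to $p^*$. For $i\in T$, take as $n_i$ the number of copies of $i$ sold by $\mu^*$, and take $n_i=0$ otherwise. Let $i\in T$. If its price is raised, it sells $n_i$ copies. If not, every $k\in K(T)$ with $\mu^*(k)=i$ can afford it. He then buys it, because the products he prefers are not sold. In both cases $i$ sells at least $|\{k\in K(T):\mu^*(k)=i\}|$ copies, at a price of at least $p_i^*$. $\square$

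The next construction shows that, in the worst case, the company can do no better than this.

**Proposition 4.2.** *Let $P$ be a probability distribution with rational values on pairs $(i,J)$, where $1\le i\le m$, $J\subseteq\{i+1,\dots,m\}$ and $|J|\le\ell-1$. Let*

$$\gamma=\max_{T\subseteq\{1,\dots,m\}}P\big[\,i\in T,\ J\cap T=\emptyset\,\big].$$

*Then the price of envy-freeness of the instances with at most $m$ products and lists of length at most $\ell$ is at least $1/\gamma$.*

*Proof.* Let $\varepsilon>0$, let $N\ge1/\varepsilon$ be an integer, and let $D$ be a common denominator of the values of $P$. For each pair $(i,J)$, create $D\,P(i,J)\,N^i$ customers who rank the products of $J$ first, in any order, and $i$ last. We call $i$ their *home* product. Number the customers $k=1,2,\dots$ by nondecreasing home product, and put $r_j^k=(1+\varepsilon/k)N^{-j}$. Let $c_i$ be the number of customers with home $i$, or 1 if there are none.

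Sell to each customer his home product $i$ at price $N^{-i}$, and give the remaining products an infinite price. Every product on offer is sold out, so $\mathrm{OPT}\ge D$.

In an envy-free solution, let $T$ be the set of products that some customer buys as his home product. Suppose that a customer $k$ created for $(i,J)$ buys $i$, so that $i\in T$. A product $j\in J\cap T$ would be bought by some $k'>k$. Then $p_j\le r_j^{k'}<r_j^k$, and $k$ would envy $j$. So $J\cap T=\emptyset$.

It follows that the customers who buy their home product pay at most $(1+\varepsilon)D\gamma$ in total. Any other customer with home $i$ pays at most $(1+\varepsilon)N^{-i-1}$. Hence $\mathrm{EF}\le(1+\varepsilon)D(\gamma+\varepsilon)$, and we let $\varepsilon\to0$. $\square$

For short lists, we choose $T$ at random, as Balcan and Blum [3] do for single-minded customers. For $\ell=2$, the matching distribution amounts to an acyclic digraph whose directed cuts contain barely more than a quarter of the arcs, and such digraphs are known (Alon et al. [2]). For general $\ell$ we use a dyadic averaging argument of the kind used by Drucker [10].

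**Theorem 4.3.** *The price of envy-freeness is $m$ for the instances with at most $m$ products. For $\ell\ge2$, it is $\ell^\ell/(\ell-1)^{\ell-1}$ for the instances with lists of length at most $\ell$.*

*Proof.* Adding the bound of Proposition 4.1 over the sets $T=\{i\}$ gives $\mathrm{OPT}\le m\,\mathrm{EF}$. Conversely, let $P$ be uniform on the $m$ pairs $(i,\{i+1,\dots,m\})$. The event in Proposition 4.2 forces $i=\max T$, so $\gamma=1/m$.

Now let $\kappa=\frac1\ell(1-\frac1\ell)^{\ell-1}$, which is the maximum of $y(1-y)^{\ell-1}$ on $[0,1]$. Put each product in $T$ independently with probability $1/\ell$. Each customer served by $\mu^*$ belongs to $K(T)$ with probability at least $\kappa$, so $\mathrm{EF}\ge\kappa\,\mathrm{OPT}$.

For the lower bound, take $2^h$ products. The *intervals of depth $d$* are the $2^d$ consecutive blocks of $2^{h-d}$ products. Define $P$ as follows. Choose $d\in\{0,\dots,h-1\}$ uniformly, and then an interval of depth $d$ uniformly. Draw $i$ uniformly from its lower half, and let $J$ be the set of outcomes of $\ell-1$ independent uniform draws from its upper half.

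Fix $T$, and let $x$ and $y$ be its densities in the lower and upper halves of the chosen interval. Then

$$P[i\in T,\ J\cap T=\emptyset]=\mathbb E\big[x(1-y)^{\ell-1}\big]\le\kappa+\mathbb E|x-y|.$$

Let $e_d$ be the mean squared density of $T$ over the intervals of depth $d$. The identity $\frac{x^2+y^2}2-(\frac{x+y}2)^2=\frac{(x-y)^2}4$ gives $\mathbb E[(x-y)^2\mid d]=4(e_{d+1}-e_d)$. With $\tau=|T|/2^h$, we obtain

$$\mathbb E[(x-y)^2]=\frac{4(e_h-e_0)}h=\frac{4(\tau-\tau^2)}h\le\frac1h .$$

Thus $\gamma\le\kappa+1/\sqrt h$, and the result follows as $h\to\infty$. $\square$

## 5 Consistent reservation prices

The previous constructions rely on customers who prefer products for which they would pay less. We now exclude this behavior by means of a condition that also appears in [1, 6].

**Definition 5.1.** An instance is *consistent* if $i\prec_k j$ implies $r_i^k\ge r_j^k$.

For the upper bound, we first offer a small random sample of the products at their optimal prices. If this earns little, the reason is that the sample alone serves many customers, who must then have many alternatives. We show that such customers can be charged by means of random prices spread over a wide range.

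### 5.1 A greedy allocation

Throughout this section the instance is consistent. Fix an ordering of the pairs $(k,i)$, $i\in I^k$, by nonincreasing $r_i^k$, in which the pairs of each customer follow his ranking. Consistency guarantees that such an ordering exists.

---

**Algorithm 1** Greedy allocation with reserve prices $p$

Step 1. Scan the pairs in order. At $(k,i)$, assign $i$ to $k$ if $k$ is not yet served, a copy of $i$ is left, and $p_i\le r_i^k$.

Step 2. Set the final price $\beta_i$ of product $i$ to the reservation price of its last buyer, or to $\infty$ if it has none.

---

**Proposition 5.2.** *Algorithm 1 returns an envy-free solution with $\beta\ge p$.*

*Proof.* Clearly $\beta\ge p$, and every buyer can afford his product. Suppose that $k$ envies $i$, so that $r_i^k\ge\beta_i\ge p_i$. When $(k,i)$ was scanned, $k$ was not yet served, so no copy of $i$ was left. The last buyer of $i$ was thus scanned earlier. As there are no ties, $\beta_i>r_i^k$, a contradiction. $\square$

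Let $s_i(p)$ be the number of copies of $i$ sold by the algorithm. Let $V_k(p)$ be the reservation price of $k$ for the product he gets, or 0 if he gets none. Let $p^{-i}$ be the vector $p$ with $p_i$ replaced by $\infty$. We compare the markets with and without one product, as in the analysis of online matching through random prices by Eden et al. [11].

**Proposition 5.3.** *For all $i$ and $k$ we have $V_k(p^{-i})\le V_k(p)$. Moreover,*

$$s_i(p)\ge\min\Big\{c_i,\ \big|\{k\in K_i: V_k(p^{-i})<p_i\le r_i^k\}\big|\Big\}. \tag{2}$$

*Proof.* Call the scan with $p$ the first run and the scan with $p^{-i}$ the second run. We claim that after each pair:

(a) every customer served in the second run is served in the first;

(b) every product $j\ne i$ has sold no more copies in the first run than in the second.

A pair $(k,i)$ preserves both properties. Consider a pair $(k,j)$ with $j\neq i$. If the second run assigns it, then by (b) a copy of $j$ is left in the first run, so $k$ is served there once the pair has been scanned. If the first run assigns it, then by (a) $k$ is unserved in the second run. So the second run either assigns it too or has already sold all copies of $j$. This proves the claim.

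By (a), no customer is served later in the first run than in the second, so $V_k(p^{-i})\le V_k(p)$.

For (2), assume $s_i(p)<c_i$, and stop both runs after the pairs with reservation price at least $p_i$. Every customer counted in (2) is then served in the first run and not in the second. By (a) and (b), at most $s_i(p)$ customers have this property. $\square$

### 5.2 Offering a sample of the products

For $0<q<1$, we say that a nonnegative vector $x=(x_i^k)$, indexed by the pairs, is *$q$-spread* if

$$x_i^k\le q,\qquad \sum_{k\in K_i}x_i^k\le q\,c_i,\qquad\sum_{i\in I^k}x_i^k\le1\qquad\text{for all } i,k. \tag{3}$$

**Proposition 5.4.** *For every $0<q<1$ there is a $q$-spread vector $x$ such that*

$$\mathrm{OPT}\le\frac{\mathrm{EF}}q+\sum_{k,i}r_i^kx_i^k .$$

*Proof.* Let $(p^*,\mu^*)$ be optimal with envy. Independently for each $i$, let $p_i=p_i^*$ with probability $q$ and $p_i=\infty$ otherwise. Run Algorithm 1, and let $x_i^k$ be the probability that $k$ gets $i$. Then (3) holds, and $\mathbb E V_k(p)=\sum_i r_i^kx_i^k$.

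Consider a product $i$ sold by $\mu^*$. It has at most $c_i$ buyers under $\mu^*$, and $p^{-i}$ is independent of $p_i$. By Proposition 5.3, its expected revenue is at least

$$q\sum_{k:\,\mu^*(k)=i}p_i^*\Pr[V_k(p^{-i})<p_i^*]\ \ge\ q\sum_{k:\,\mu^*(k)=i}p_i^*\Pr[V_k(p)<p_i^*]\ \ge\ q\sum_{k:\,\mu^*(k)=i}\big(p_i^*-\mathbb EV_k(p)\big).$$

The last step is Markov's inequality. Summing over $i$ and using Proposition 5.2 gives $\mathrm{EF}\ge q\big(\mathrm{OPT}-\sum_{k,i}r_i^kx_i^k\big)$. $\square$

### 5.3 Pricing a spread vector

The reservation prices may cover an arbitrarily wide range. To obtain a bound in terms of the capacities alone, we let each product take the scale of its price from the first customer who asks for it.

**Proposition 5.5.** *Suppose that $c_i\le c$ for all $i$. Let $a>0$, $0<q<\delta<1$ and $\eta=q/\delta$. Every $q$-spread vector $x$ satisfies*

$$\sum_{k,i}r_i^kx_i^k\le\frac{1+3a}{1-\sqrt\eta}\left(\frac{\ln c}{\ln(1/\delta)}+1+\frac1a\right)\mathrm{EF}. \tag{4}$$

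*Proof.* Put $A=\frac1a\ln\frac1\delta$ and $B=A+\ln\frac c\delta$. Fix $\theta\in[0,B)$ and let $\alpha_t=e^{\theta+tB}$ for $t\in\mathbb Z$. A pair $(k,i)$ has *level* $t$ if $\alpha_t\le r_i^k<\alpha_{t+1}$. Its *truncated value* is then $\hat r_i^k=\min\{r_i^k,\alpha_te^A\}$. Levels and truncated values do not increase along the scan.

Let $\xi_i$, $i\in I$, be independent random variables in $[1,e^A]$ with $\Pr[\xi_i\le y]=\delta y^a$ for $1\le y\le e^A$. In particular, $\xi_i=1$ with probability $\delta$. For $y$ in this range,

$$\mathbb E\big[\xi_i\mathbf 1_{\xi_i\le y}\big]=\delta+\frac{a\delta}{1+a}\,(y^{1+a}-1)\ \ge\ \frac a{1+a}\,y\,\Pr[\xi_i\le y]. \tag{5}$$

A pair $(k,i)$ of level $t$ is *open* if $\alpha_t\xi_i\le r_i^k$, or equivalently if $\xi_i\le\hat r_i^k/\alpha_t$. Let $F_i^k\ge\delta$ be the probability of this event.

We run Algorithm 1 and fix the reserve prices along the way. Product $i$ is *reached* at the first pair $(k,i)$ that is scanned while $k$ is unserved. If this pair has level $t$, we set $t(i)=t$ and $p_i=\alpha_t\xi_i$ before processing it. Products that are never reached get $p_i=\infty$. Whether and where $i$ is reached does not depend on $\xi_i$.

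The value $p_i$ plays no role before $i$ is reached, so this run coincides with Algorithm 1 applied to the final vector $p$. Its revenue is therefore always at most $\mathrm{EF}$. Let $\hat V_k$ be the truncated value of the pair at which $k$ is served, or 0 if he is not served.

*Step 1: the served customers pay a fixed share of their truncated values.* We claim that

$$\mathbb E\sum_k\hat V_k\le\Big(1+\frac1a\Big)\mathrm{EF}. \tag{6}$$

Fix a pair $(k,i)$ of level $t$ and the values $\xi_j$, $j\ne i$. Suppose that $k$ gets $i$ for some value of $\xi_i$. Then $i$ is reached no later than $(k,i)$, so $t(i)\ge t$. Since $\alpha_{t(i)}\le p_i\le r_i^k<\alpha_{t+1}$, we have $t(i)=t$, and the pair is open.

For every value of $\xi_i$ that makes the pair open, all pairs $(k',i)$ up to $(k,i)$ pass the test $p_i\le r_i^{k'}$. The assignments up to $(k,i)$ are thus the same for all these values. So, given the $\xi_j$ with $j\neq i$, the event that $k$ gets $i$ is either empty or equal to the event that $(k,i)$ is open. By (5),

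$$\mathbb E\big[p_i\mathbf 1_{k\text{ gets }i}\big]\ge\frac a{1+a}\,\hat r_i^k\,\Pr[k\text{ gets }i].$$

Summing over the pairs and using $\beta\ge p$ gives (6).

*Step 2: unavailable products account for little value.* A pair $(k,i)$ of level $t$ is *blocked* if, when it is scanned, no copy of $i$ is left or $i$ has been reached at a level greater than $t$. We claim that

$$\mathbb E\sum_{(k,i)\text{ blocked}}\hat r_i^kx_i^k\le2q\,\mathrm{EF}. \tag{7}$$

If no copy of $i$ is left at $(k,i)$, then $\hat r_i^k\le\beta_i$. By (3), these pairs of $i$ contribute at most $qc_i\beta_i$, which is $q$ times the revenue of $i$. Over all products they contribute at most $q\,\mathrm{EF}$.

If $(k,i)$ has a level smaller than $t(i)$, then $\hat r_i^k\le\alpha_{t(i)-1}e^A=\delta\alpha_{t(i)}/c$. By (3), these pairs of $i$ contribute at most $q\delta\alpha_{t(i)}$. Now condition on values $\xi_j$, $j\ne i$, for which $i$ is reached. The pair at which it is reached is open with probability at least $\delta$, and in that case $i$ is sold for at least $\alpha_{t(i)}$. So $\delta\alpha_{t(i)}$ is at most the conditional expected revenue of $i$. Over all products, these pairs contribute at most $q\,\mathrm{EF}$ in expectation. This proves (7).

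*Step 3: a customer is served unless his open pairs are blocked.* Fix $k$ and $z>0$, and define

$$J=\{i\in I^k:\hat r_i^k\ge z\},\qquad\pi=\sum_{i\in J}x_i^k,\qquad Y=\sum_{i\in J}\frac{x_i^k}{F_i^k}\,\mathbf 1_{(k,i)\text{ open}} .$$

If some pair $(k,i)$ with $i\in J$ is open and not blocked, then $k$ is served at that pair or earlier, so $\hat V_k\ge z$. Otherwise, every pair that contributes to $Y$ is blocked. In both cases,

$$\min\{1,Y\}\le\mathbf 1_{\hat V_k\ge z}+\frac1\delta\sum_{i\in J:\ (k,i)\text{ blocked}}x_i^k. \tag{8}$$

The terms of $Y$ are independent. By (3), $\mathbb EY=\pi\le1$ and $\operatorname{Var}Y\le\sum_{i\in J}(x_i^k)^2/F_i^k\le\eta\pi$. Let $\omega=\sqrt\eta/2$. Since $u-\omega\le u^2/(4\omega)$ for every real $u$, and $(1-\pi)(1-\omega)\ge0$, we have

$$Y-1=(Y-\pi-\omega)+(\pi+\omega-1)\le\frac{(Y-\pi)^2}{4\omega}+\omega\pi .$$

The right-hand side is nonnegative and has expectation at most $\sqrt\eta\,\pi$. Hence $\mathbb E\min\{1,Y\}\ge(1-\sqrt\eta)\pi$.

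Take expectations in (8), integrate over $z>0$ and sum over $k$. By (6) and (7),

$$(1-\sqrt\eta)\sum_{k,i}\hat r_i^kx_i^k\le\Big(1+\frac1a+2\eta\Big)\mathrm{EF}\le\frac{1+3a}a\,\mathrm{EF}. \tag{9}$$

*Step 4: removing the truncation.* Let $\theta$ be uniform on $[0,B)$. Each pair satisfies $\hat r_i^k=r_i^k$ with probability $A/B$. Averaging (9) gives

$$\sum_{k,i}r_i^kx_i^k\le\frac{1+3a}{1-\sqrt\eta}\cdot\frac B{aA}\,\mathrm{EF},$$

which is (4). $\square$

### 5.4 A matching lower bound

Our last construction uses an approximately min-wise independent family of rankings, obtained at random as in Broder et al. [7].

**Proposition 5.6.** *As $c\to\infty$, there are tie-free instances with a single budget per customer and at most $c$ copies of each product for which $\mathrm{OPT}/\mathrm{EF}\ge(1-o(1))\ln c/\ln\ln c$.*

*Proof.* Let $c$ be large, and put $\varepsilon=1/\ln\ln c$, $m=\lceil(\ln c)/\varepsilon\rceil$, $D=\lceil6m^2/\varepsilon^2\rceil$ and $N=\lfloor c/D\rfloor$. Let $I=\{1,\dots,m\}$.

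There is a family of $D$ rankings of $I$ such that, whenever $i\in T\subseteq I$, at most $(1+\varepsilon)D/|T|$ of them put $i$ first within $T$. Indeed, for independent uniform rankings, Chernoff's bound shows that each of these conditions fails with probability at most $e^{-\varepsilon^2D/(3m)}\le e^{-2m}$. There are at most $m2^m<e^{2m}$ conditions.

Create $N$ groups of $D$ customers, with one customer per ranking in each group. The customers of group $t$ have budgets in $[1/t,(1+\varepsilon)/t]$, and all budgets are distinct.

Assign group $t$ to the product $i$ with $e^{(i-1)\varepsilon}\le t<e^{i\varepsilon}$, which exists because $N<c\le e^{m\varepsilon}$. A product $i$ that receives customers has exactly as many copies as customers, and price $e^{-i\varepsilon}$. The other products have one copy and an infinite price. All capacities are at most $ND\le c$, and every product on offer is sold out. A customer of group $t$ can afford his product and pays at least $e^{-\varepsilon}/t$. Hence $\mathrm{OPT}\ge e^{-\varepsilon}DH_N$.

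In an envy-free solution, sort the products by nondecreasing price, and let $p$ be the $j$-th price. A buyer of the $j$-th product can afford the first $j$ products, so he ranks it first among them. Each group therefore contains at most $(1+\varepsilon)D/j$ of its buyers, and at most $(1+\varepsilon)/p$ groups contain any. This product thus earns at most $(1+\varepsilon)^2D/j$, and $\mathrm{EF}\le(1+\varepsilon)^2DH_m$.

Finally, $H_N=(1-o(1))\ln c$ and $H_m=(1+o(1))\ln\ln c$. $\square$

**Theorem 5.7.** *The price of envy-freeness of the consistent instances with at most $c$ copies of each product is $2$ for $c=1$, and*

$$(1+o(1))\,\frac{\ln c}{\ln\ln c}\qquad\text{as } c\to\infty .$$

*Both statements also hold for the instances with a single budget per customer.*

*Proof.* Put $L=\ln c$ and $g=\ln\ln c$. Choose $a=1/g$, $q=g^2/L$ and $\delta=g^4/L$, so that $0<q<\delta<1$ for large $c$. Propositions 5.4 and 5.5 give

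$$\frac{\mathrm{OPT}}{\mathrm{EF}}\le\frac L{g^2}+\frac{1+3/g}{1-1/g}\left(\frac L{g-4\ln g}+1+g\right)=(1+o(1))\frac Lg .$$

Proposition 5.6 gives the matching lower bound.

For $c=1$, run Algorithm 1 with reserve prices below all reservation prices. Each buyer then pays his reservation price. Every pair of an optimal solution with envy shares its customer or its product with an assigned pair whose reservation price is at least as large. Each assigned pair is used in this way at most twice, so $\mathrm{OPT}\le2\,\mathrm{EF}$. The instance of Theorem 3.2 for $n=2$ has $w_1=w_2=1$, and hence a single budget per customer. Its ratio tends to 2. $\square$

## 6 Conclusions

We measured the revenue that a company gives up by choosing the envy-free version of the CRPP. For tie-free instances, we found the exact worst case for every number of customers, every number of products and every bound on the length of the lists. Small capacities alone give no protection, since one copy of each product already allows a ratio of about $\log_2 n$. If the reservation prices are also consistent with the rankings, the largest capacity bounds the ratio, and we determined this dependence with its leading constant.

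Two questions remain open. The first is the exact price of envy-freeness of consistent instances for a fixed capacity $c\ge2$. The second is the joint effect of several parameters. The lower bound for short lists uses very large capacities and widely separated prices, so markets with short lists and small capacities may admit a better constant.
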